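# A SQUARE ROOT BARRIER FOR SMOOTH PENALTY METHODS FOR MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a constrained monotone variational inequality can be solved from $\delta$-solutions, in the sense of Muu and Oettli, of penalized subproblems. The operator is Lipschitz continuous, and the penalties are arbitrary convex functions with Lipschitz gradient, chosen adaptively. All data are normalized, and the feasible set has a Slater point. For deterministic methods in unrestricted dimension the best attainable error is of order $\sqrt\delta$, however many subproblems are solved. If $N\ge1$ further evaluations of the operator are allowed, it is of order $\min\{\sqrt{\delta/N},1/N\}$. For gradient operators it is of order $\min\{\sqrt\delta/N,1/N^2\}$.

**Key words.** Penalty function method, variational inequality, inexact subproblem, lower bound, Borsuk–Ulam theorem.

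## 1. Introduction.

A penalty method passes its subproblems to a solver which returns only approximate solutions. It is therefore natural to ask how much of the solver's accuracy survives in the constrained problem. In the method of Muu and Oettli [10] a tolerance $\epsilon_k$ enters through two thresholds, $\xi_k$ and $\epsilon_k/\xi_k$, which cannot both be smaller than $\sqrt{\epsilon_k}$. We show that for deterministic methods such a square root is unavoidable. No choice of smooth penalties removes it, and neither does any processing of the points obtained.

The problem under consideration is

$$x^*\in C,\quad \langle Tx^*,y-x^*\rangle\ge0\quad\forall y\in C,\qquad C:=\{x\in M:p(x)\le0\},\tag{P}$$

where $T$ is monotone, and $M$ and $p$ are convex. The error of a point $x\in M$ is

$$\operatorname{err}(x):=\max\Big\{p(x),\ \sup_{y\in C}\langle Tx,x-y\rangle\Big\}.$$

For a parameter $t>0$, a convex penalty $q$ and a tolerance $\delta>0$, the solver returns some point satisfying

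$$x\in M,\quad t\langle Tx,y-x\rangle+q(y)-q(x)\ge-\delta\quad\forall y\in M.\tag{1.1}$$

With $q=p$ this is the notion of approximate solution used in [10]. Here $q$ may change at every call and may be any convex function with Lipschitz gradient. This covers Lagrangian, quadratic, augmented Lagrangian and proximal terms. We put

$$\Lambda:=\max\{t,\ \operatorname{Lip}(\nabla q),\ \|\nabla q(0)\|\}$$

and call $\sqrt{\delta/\Lambda}$ the *resolution* of the call. It does not change when (1.1) is multiplied by a positive number.

Suppose that a deterministic method makes only calls of resolution at least $r$, and in addition evaluates $T$ at $N$ points of its choice. Put $n:=N+1$. Under the normalization of Section 2 and in unrestricted dimension, its best possible worst-case error is, up to absolute constants:

- $\min\{r/\sqrt n,\ 1/n\}$ for monotone Lipschitz operators;
- $\min\{r/n,\ 1/n^2\}$ for gradients of smooth convex functions.

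The lower bounds hold for every number of calls, whereas $O(\log(1/r))$ calls suffice for the upper bounds. For $N=0$ an error $\varepsilon$ therefore requires $\delta=O(\Lambda\varepsilon^2)$ in some call. If all calls have $\delta\ge\Lambda\varepsilon$, then the solver saves at most a constant factor of the evaluations needed without it.

It is not surprising that a single call locates the boundary of $C$ only to within $r$. But averaging two answers removes this loss for objective values, for the Minty form of (P), and for (P) itself when $T$ is affine: in each case the error drops to $O(r^2)$ (Lemma 4.1). Our result shows that no such remedy exists for (P) with a nonlinear operator.

Sufficient tolerances for penalty and Lagrangian methods in convex programming are given in [8, 11, 17]. Error accumulation in fast gradient methods with inexact oracles is studied in [6], and the need for nonsmoothness in a single exact penalty goes back to [2]. Lower bounds such as [4, 14, 15], and the recent work [16, 18] on constrained variational inequalities, count evaluations and provide no subproblem solver. We know of no earlier lower bound on the tolerance which permits arbitrary smooth penalties and arbitrarily many calls.

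We use a resisting oracle in the sense of [13], a truncated form of the shift operator of [15], and a smoothed maximum as in [7]. The new step hides these constructions from a solver which may be given any smooth penalty. It rests on the Borsuk–Ulam theorem.

Section 2 fixes the model and proves this step. The examples and the lower bounds are in Section 3. Section 4 shows that the bounds are attained.

## 2. Problem Statement and an Auxiliary Result.

Let $X$ be a Euclidean space and let $0<r\le1/2$. We make the following *assumptions*:

- (i) $T:X\to X$ is monotone and 1-Lipschitz, and $\|Tx\|\le1$ on $M$.
- (ii) $M$ is closed and convex, and $\|x\|\le2$ on $M$. The function $p:X\to\mathbb R$ is convex with 1-Lipschitz gradient. Moreover $\|\nabla p(0)\|\le1$, $p\le1$ on $M$, and $p(a)=-1$ for some $a\in M$.

A *method of type $(r,K,N)$* knows $M$ and $p$. It makes the following requests, in any order, each depending deterministically on the earlier answers:

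- at most $K$ *calls* $(t,q,\delta)$ of resolution at least $r$, each answered by a point $x$ satisfying (1.1), together with $Tx$;
- at most $N$ *evaluations* of $T$, at arbitrary points of $X$.

It then outputs a point $\hat x\in M$. Its computations are unrestricted. In particular it may project onto $C$.

For the lower bounds we write the points of $X=\mathbb R^d$ as $x=(s,w)\in\mathbb R\times\mathbb R^{d-1}$, put $e:=(1,0)$, and take

$$M:=\{(s,w):|s|\le1,\ \|w\|\le1\},\qquad p(s,w):=s.\tag{2.1}$$

These data satisfy (ii). We need the Borsuk–Ulam theorem in the following form [5, §4]. If $\Omega$ is a bounded, open, symmetric neighbourhood of $0$ in $\mathbb R^k$ and $l<k$, then every continuous map $\partial\Omega\to\mathbb R^l$ takes the same value at some pair $g,-g$.

The next lemma allows the solver to stay away from the hyperplane $s=0$ and, at the same time, to move in a direction not used before.

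**Lemma 2.1.** Let $M$ be given by (2.1) and let $0<\rho\le r/2$. Let $E$ be a subspace with $e\in E$ and $d>2\dim E+1$. Let $P:M\to E$ be continuous and monotone with $\|P(x)\|\le1$. Assume that $P(x)$ depends only on the orthogonal projection of $x$ onto $E$, and that $P(s,w)$ is independent of $s$ for $|s|\le\rho$.

Then for every call $(t,q,\delta)$ of resolution at least $r$ there exist $x=(s,w)\in M$ and $v\in E^\perp$ with

$$|s|\ge\rho,\qquad\|v\|\le1,\qquad\langle v,x\rangle=r/8,$$

such that (1.1) holds whenever $Tx=P(x)+\tau v$ with $0\le\tau\le r/8$.

**Proof.** Dividing (1.1) by $t$ and decreasing $\delta$, we may assume $t=1$, $\Lambda\ge1$ and $\delta=\Lambda r^2$. Put $\tilde q:=q+\delta\|\cdot\|^2/8$. The gradient of $\tilde q$ is $2\Lambda$-Lipschitz. On $M$ we have $\|\nabla\tilde q\|\le3\Lambda$ and $0\le\tilde q-q\le\delta/4$.

1. For $g\in E^\perp$ let $x(g)=(s(g),w(g))\in M$ be the solution of

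$$\langle P(x)+\nabla\tilde q(x)+g,\ y-x\rangle\ge0\quad\forall y\in M.$$

By continuity and strong monotonicity it exists, is unique, and depends continuously on $g$. The $w$-component of $P+\nabla\tilde q+g$ at $x(g)$ equals $-\nu(g)w(g)$, where $\nu(g)$ denotes the norm of this component. Define

$$m(g):=\langle g,x(-g)-x(g)\rangle,\qquad\Omega:=\{g\in E^\perp:m(g)<\delta/4,\ \|g\|<\Lambda\}.$$

The function $m$ is even and continuous, $m(0)=0$, and $\dim E^\perp>\dim E+1$. By the Borsuk–Ulam theorem there is $g\in\partial\Omega$ such that $x^+:=x(g)$ and $x^-:=x(-g)$ have the same projection onto $E$, and $\nu(g)=\nu(-g)=:\nu$. In particular $x^\pm=(s,w^\pm)$ with a common $s$, and $P(x^+)=P(x^-)=:P_0$.

2. We have $\nu\le1+3\Lambda+\Lambda\le5\Lambda$. Hence the convex function $h(w):=\tilde q(s,w)+\nu\|w\|^2/2$ has a $7\Lambda$-Lipschitz gradient. Subtracting the two optimality conditions gives $\nabla h(w^-)-\nabla h(w^+)=2g$. The cocoercivity of $\nabla h$ now yields

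$$4\|g\|^2\le14\Lambda\,m(g)\le\tfrac72\Lambda^2r^2 .$$

Thus $\|g\|\le\Lambda r<\Lambda$, and $g\in\partial\Omega$ forces $m(g)=\delta/4$.

Since $m(g)=\langle g,x^-\rangle+\langle-g,x^+\rangle$, we may assume $\langle g,x^-\rangle\ge\delta/8$, replacing $g$ by $-g$ if necessary. Put

$$v:=\frac{r}{8\langle g,x^-\rangle}\,g .$$

Then $\langle v,x^-\rangle=r/8$ and $\|v\|\le\Lambda r^2/\delta=1$. For $0\le\tau\le r/8$ the vector $\tau v$ lies on the segment from $0$ to $g$.

3. Consider

$$\Gamma(x,\xi):=\langle\xi,x\rangle+\tilde q(x)-\min_{y\in M}\big(\langle\xi,y\rangle+\tilde q(y)\big),$$

which is convex in $\xi$. For $\xi=P_0\pm g$ the minimum is attained at $x^\pm$. Therefore $\Gamma(x^-,P_0-g)=0$, and

$$\Gamma(x^-,P_0+g)=\langle P_0+g,x^--x^+\rangle+\tilde q(x^-)-\tilde q(x^+)\le2m(g)=\delta/2 .$$

By convexity, $\Gamma(x^-,\xi)\le\delta/2$ for $\xi:=P_0+\tau v$.

If $|s|\ge\rho$, take $x:=x^-$. Otherwise obtain $x$ from $x^-$ by moving $s$ to the nearer of $\pm\rho$. This changes neither $P$ nor $\langle v,\cdot\rangle$. Since $|s|<1$ and $g\perp e$, we have $\langle\xi+\nabla\tilde q(x^-),e\rangle=0$. So the move increases $\Gamma$ by at most $\Lambda\rho^2\le\delta/4$. Passing from $\tilde q$ back to $q$ costs at most $\delta/4$ more, and (1.1) follows. Q.E.D.

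## 3. Description of the Examples.

Fix a method of type $(r,K,N)$. We may assume that it makes exactly $N$ evaluations, and we regard its output as evaluation point number $n=N+1$. Let $d\ge4(K+n)+4$, and put

$$\rho:=r/32,\qquad\beta:=\min\{\rho/2,\ 1/(2\sqrt n)\}.$$

The procedure below produces a point $x_j=(s_j,w_j)$ and a vector $v_j$ for each call, and a unit vector $e_k$ for each evaluation. The set $J_k$ consists of the indices of the calls made after evaluation $k-1$ and before evaluation $k$. From these data we form the seminorms

$$|x|_V:=\Big(\sum_j\langle v_j,x\rangle^2\Big)^{1/2},\qquad D(x):=\big(s^2+|x|_V^2\big)^{1/2},$$

and the coordinates $u_k:=\langle e_k,x\rangle$, with the convention $u_0:=\beta$. Writing $\alpha_+:=\max\{\alpha,0\}$, we put

$$\Theta(x):=\sum_j\operatorname{sgn}(s_j)\Big(\rho-\tfrac12|x-x_j|_V\Big)_+,$$

$$a_k(x):=\beta-\sum_{j\in J_k}\big(\beta-D(x-x_j)\big)_+,\qquad b_k(x):=\min\{a_k(x),(u_{k-1})_+\}.$$

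The operator is defined by

$$5\,Tx:=\big(s-1-\Theta(x)\big)e+\sum_j\langle v_j,x\rangle v_j+\sum_k\big(u_k-b_k(x)\big)e_k.\tag{3.1}$$

Finally, let $\kappa(s)$ denote the projection of $s$ onto $[-\rho,\rho]$.

**Procedure.**

Step 1. [ Initialization ] Set $E:=\operatorname{span}\{e\}$ and $j:=k:=1$.

Step 2. Take the next request of the method.

2a) If it is a call, apply Lemma 2.1 to the operator $P$ given by

$$5P(x):=\big(s-1-\kappa(s)\big)e+\sum_{i<j}\langle v_i,x\rangle v_i+\sum_{l<k}\big(u_l-\min\{\beta,(u_{l-1})_+\}\big)e_l .$$

Denote the result by $x_j,v_j$. Answer with the point $x_j$ and the value $P(x_j)+(r/40)v_j$. Put $j$ into $J_k$, adjoin $x_j$ and $v_j$ to $E$, increase $j$ by 1 and repeat Step 2.

2b) If it is an evaluation at $z_k$, adjoin $z_k$ to $E$. Then choose a unit vector $e_k\perp E$ and adjoin it as well. Answer with the value at $z_k$ of the operator (3.1) formed from the data chosen so far. If $k=n$, stop [ $z_n$ is the output ]. Otherwise increase $k$ by 1 and repeat Step 2.

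**Remark.** The last sum in (3.1) is a chain, and each evaluation uncovers one of its links. The function $a_k$ cuts the first unknown link near the answers of the solver.

The vectors $e$, $v_j$, $e_k$ are pairwise orthogonal and have norm at most 1. Each $v_j$ and each $e_k$ is orthogonal to all earlier points, and $e_k\perp z_k$. Since $\langle v_j,x_j\rangle=r/8$, we obtain

$$|x_j-z|_V\ge r/8=4\rho\quad\text{for every earlier answer or evaluation point }z.\tag{3.2}$$

Lemma 2.1 is applicable in 2a). Indeed, $\dim E\le1+2(K+n)$. The operator $5P$ is monotone and 2-Lipschitz, because $s-\kappa(s)$ and the last sum both have the form "identity minus a nonexpansive map". Also $\|5P(0)\|\le2$, so $\|P\|\le1$ on $M$. The remaining hypotheses are clear from the formula.

From now on $T$ is the operator (3.1) formed from the final data.

**Claim 1.** $T$ satisfies assumption (i).

**Proof.** Let $\Delta$ denote the difference of a quantity between two points, and abbreviate $D:=D(\Delta x)$. By (3.2), at most one term of $\Theta$ is nonzero at any point. Hence $|\Delta\Theta|\le\frac12|\Delta x|_V$.

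The sets $\{x:D(x-x_j)<\beta\}$ have mutual $D$-distance at least $4\rho-2\beta\ge2\beta$. Hence the vector $(a_k)$ satisfies $\sum_k(\Delta a_k)^2\le D^2$. From $(\Delta b_k)^2\le(\Delta a_k)^2+(\Delta u_{k-1})^2$ we get

$$\|\Delta b\|^2\le D^2+\|\Delta u\|^2 .$$

Consequently

$$5\langle\Delta T,\Delta x\rangle\ \ge\ D^2-\tfrac12|\Delta s|\,|\Delta x|_V+\tfrac12\big(\|\Delta u\|^2-\|\Delta b\|^2\big)\ \ge\ \tfrac14D^2\ \ge\ 0 .$$

The linear part of (3.1) has norm at most 1. For the remaining part,

$$(\Delta\Theta)^2+\|\Delta b\|^2\le\tfrac54D^2+\|\Delta u\|^2\le\tfrac54\|\Delta x\|^2.$$

So $5T$ has Lipschitz constant less than $2.2$. Since $\|5T(0)\|\le1+\rho+\beta$ and $\|x\|\le\sqrt2$ on $M$, we have $\|T\|\le1$ on $M$. Q.E.D.

**Claim 2.** All answers given by the procedure are correct for $T$.

**Proof.** Consider an evaluation point $z_k$. The vectors $v_i$ chosen later are orthogonal to $z_k$ and to the earlier points $x_j$. They therefore change neither the middle sum in (3.1) nor the seminorms of $z_k-x_j$. By (3.2), the points $x_i$ chosen later contribute nothing to $\Theta(z_k)$ or $a_l(z_k)$. For $l>k$ we have $u_l=u_{l-1}=0$ at $z_k$, so the $l$-th link vanishes. Thus the answer was $Tz_k$.

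Now consider $x_j$ with $j\in J_k$. By (3.2) and $|s_j|\ge\rho$,

$$\Theta(x_j)=\rho\operatorname{sgn}(s_j)=\kappa(s_j),\qquad a_k(x_j)=0,\qquad a_l(x_j)=\beta\quad(l\ne k).$$

At $x_j$ we have $u_l=0$ for $l\ge k$, and hence also $b_l=0$ for $l\ge k$. Furthermore $\langle v_i,x_j\rangle=0$ for $i>j$. It follows that $Tx_j=P(x_j)+(r/40)v_j$, with $P$ as in the corresponding step 2a). By Lemma 2.1, $x_j$ satisfies (1.1). Q.E.D.

We can now prove the main result.

**Theorem 3.1.** Let $M$ and $p$ be given by (2.1), with $d\ge4(K+n)+4$. For every method of type $(r,K,N)$ there exist an operator satisfying (i) and valid answers of the solver such that

$$\operatorname{err}(\hat x)>\frac1{1280}\min\Big\{\frac r{\sqrt n},\ \frac1n\Big\}.$$

**Proof.** Put $\varepsilon:=\beta/(20\sqrt n)$, which is at least the asserted bound. Suppose that $\hat x=(s,w)$ has error at most $\varepsilon$. Then $s\le\varepsilon$.

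If $s<0$, then $\langle T\hat x,e\rangle\le-1/6$, and the test point $y=(0,w)\in C$ gives $|s|\le6\varepsilon$. In either case $|s|\le\rho/2$. Hence $D(\hat x-x_j)\ge\rho/2\ge\beta$ for all $j$, and so $a_k(\hat x)=\beta$ for all $k$.

Thus at $\hat x$ we have $b_1=\beta$, and $b_{k+1}$ is the projection of $u_k$ onto $[0,\beta]$. Since $u_n=0$, this remains true for $k=n$ if we put $b_{n+1}:=0$. Therefore $b_k-b_{k+1}\le|u_k-b_k|$ for $k=1,\dots,n$. Summing over $k$, we find that $h:=\sum_k(u_k-b_k)e_k$ satisfies

$$\|h\|\ge\beta/\sqrt n=20\varepsilon .$$

Moreover

$$\langle h,\hat x\rangle=\|h\|^2+\sum_k(u_k-b_k)b_k\ge-\beta\sqrt n\,\|h\|\ge-\tfrac12\|h\| .$$

The point $y:=-h/\|h\|$ belongs to $C$. We conclude that

$$5\varepsilon\ge5\langle T\hat x,\hat x-y\rangle=\big(s-1-\Theta(\hat x)\big)s+|\hat x|_V^2+\langle h,\hat x\rangle+\|h\|\ge-2\varepsilon+10\varepsilon,$$

which is impossible. Q.E.D.

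The barrier is also present in convex programming, although evaluations overcome it faster.

**Theorem 3.2.** There is an absolute constant $c>0$ with the following property. For $M$, $p$, $d$ as in Theorem 3.1 and every method of type $(r,K,N)$, there exist a convex function $\varphi$ whose gradient $T$ satisfies (i), and valid answers of the solver, such that

$$\operatorname{err}(\hat x)\ge c\,\min\{r/n,\ 1/n^2\}.$$

This remains true if every answer includes the value of $\varphi$.

**Proof.** We use the same procedure with other formulas. The constants in $O(\cdot)$ are absolute. Choose a small constant $c_2>0$, then a constant $c_1>0$ which is small compared with $c_2$, and put

$$\rho:=c_1\min\{r,1/n\},\qquad\gamma:=c_2\rho/\sqrt n,\qquad H:=2n\gamma^2=2c_2^2\rho^2 .$$

1. Let $\ell_l:=\gamma u_l+(2n-l)\gamma^2$. Define

$$G_k(x):=\max_\pi\Big(\sum_{l\le k}\pi_l\ell_l-\tfrac12\gamma^2\|\pi\|^2\Big),\qquad\Psi(\alpha):=\max_{0\le\theta\le1}\big(\theta\alpha-\tfrac12H\theta^2\big),$$

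where $\pi$ runs through the unit simplex of $\mathbb R^k$. The function $G_k$ is convex. Its gradient is $\gamma\sum\pi_le_l$ with the maximizing $\pi$, and is 1-Lipschitz. The optimality conditions for $\pi$ show that

$$\pi_l>0\quad\Longrightarrow\quad\ell_l>\max_i\ell_i-\gamma^2.\tag{3.3}$$

Consider a point with $u_l=0$ for all $l\ge k$. By (3.3) the maximizer for $G_n$ has $\pi_l=0$ for $l>k$. So $G_n$ and $G_k$ have the same value and gradient there.

If in addition $\pi_k=0$, the same holds for $G_n$ and $G_{k-1}$. If $\pi_k>0$, then $G_{k-1}\le G_n<\ell_k+\gamma^2\le H$. In both cases $\Psi(G_n-H)$ and $\Psi(G_{k-1}-H)$ have the same value and gradient at the point. For $k=1$ the latter function is read as zero.

2. Fix a smooth function $\zeta:[0,\infty)\to[0,1]$ which equals 1 near $0$ and vanishes on $[1,\infty)$. Put

$$A(x):=\rho\sum_j\operatorname{sgn}(s_j)(s-s_j)\,\zeta\Big(\frac{16D(x-x_j)}r\Big),\qquad B(x):=H\sum_j\zeta\Big(\frac{2D(x-x_j)}\rho\Big),$$

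$$c_3\,\varphi(x):=\tfrac12D(x)^2-s-A(x)+\Psi\big(G_n(x)-B(x)\big).$$

The separation $r/8$ in (3.2) still holds, so at most one term of each sum is nonzero at any point. The first derivatives of $A$ and $B$ in a direction $z$ are $O(\rho)D(z)$ and $O(H/\rho)D(z)$. The second derivatives are $O(c_1)D(z)^2$ and $O(c_2^2)D(z)^2$.

Hence $\frac12D^2-A-\theta B$ is convex for $0\le\theta\le1$. By the definition of $\Psi$, the function $\varphi$ is a maximum of convex functions.

The derivative $\Psi'$ takes values in $[0,1]$ and is $(1/H)$-Lipschitz, and $\|\nabla G_n-\nabla B\|^2=O(H)$. Therefore $T:=\nabla\varphi$ satisfies (i) for a sufficiently large absolute constant $c_3\ge5$.

3. In step 2a) use

$$c_3P(x):=\big(s-1-\kappa(s)\big)e+\sum_{i<j}\langle v_i,x\rangle v_i+\nabla\big[\Psi(G_{k-1}-H)\big](x),$$

which satisfies the hypotheses of Lemma 2.1. Answer with the value $P(x_j)+rv_j/(8c_3)$. In step 2b) use the function $\varphi$ formed from the data chosen so far, with $G_k$ in place of $G_n$.

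Near $x_j$ we have $A=\kappa(s_j)(s-s_j)$ and $B=H$. Part 1 and the argument of Claim 2 therefore show that all answers are correct. They also show that the value of $\varphi$ at each point is determined when that point is treated.

4. Let $\hat x=(s,w)$ have error at most $\varepsilon$, where $0<\varepsilon\le\rho/(4c_3)$. For $s<0$ we have $c_3\langle T\hat x,e\rangle\le-1/2$. As before this gives $|s|\le\rho/2$, so $B$ and $\nabla B$ vanish at $\hat x$.

Since $u_n=0$, we have $G_n(\hat x)\ge(n-\frac12)\gamma^2\ge H/4$. Thus $h:=\Psi'(G_n(\hat x))\nabla G_n(\hat x)$ satisfies

$$\|h\|\ge\frac{\gamma}{4\sqrt n}=\frac{c_2\rho}{4n}.$$

By (3.3), $\gamma u_l\ge-H$ whenever $\pi_l>0$. Hence $\langle h,\hat x\rangle\ge-H$. The test point $y:=-h/\|h\|$ gives

$$c_3\varepsilon\ \ge\ D(\hat x)^2-s-O(\rho)D(\hat x)-H+\|h\|\ \ge\ -\varepsilon-O(\rho^2)+\frac{c_2\rho}{4n}.$$

Because $\rho\le c_1/n$ and $c_1$ is small, it follows that $(c_3+1)\varepsilon\ge c_2\rho/(8n)$. This proves the assertion. Q.E.D.

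**Remark.** In sufficiently large dimension, both theorems remain true if the evaluations are made in $N$ batches of bounded size and the output is a list of bounded length. One chooses $e_k$ orthogonal to the whole batch, and every member of the list then obeys the lower bound. A method using a bounded number of coin tosses can be run for all outcomes side by side. So the bounds also apply to such methods, with probability one.

## 4. Sharpness.

We first show that bisection on $t$ with a fixed penalty, as in [10], attains the square root. The decisive test is the one behind Clause 2 of [10]. The result holds for monotone bifunctions and needs neither continuity nor a Slater point.

**Proposition 4.1.** Let $M$ and $p$ be convex, with $C\ne\emptyset$. Let $f:M\times M\to[-4,4]$ be convex in its second argument, with $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$. Let $q:=\frac12p_+^2$ and $0<\delta\le1/2$. Suppose that for each $t\in[\delta,1]$ a solver returns a point $x\in M$ with

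$$tf(x,y)+q(y)-q(x)\ge-\delta\quad\forall y\in M.$$

Then at most $3+\log_2(1/\delta)$ calls yield a point $x$ with $p(x)\le6\sqrt\delta$ and $f(x,y)\ge-\delta$ for all $y\in C$.

**Proof.** If an answer has $q(x)>\delta$, then $f(x,y)\ge0$ for all $y\in C$.

If the answer for $t=1$ has $q(x)\le\delta$, it is the required point. The answer for $t=\delta$ has $q(x)\le5\delta$, so it is the required point if $q(x)>\delta$.

Otherwise bisection gives parameters $t<t'\le t+\delta$ whose answers satisfy $q(x)\le\delta<q(x')$. Test both subproblems with $y:=(x+x')/2$. Convexity and monotonicity give

$$\tfrac14\big(p_+(x')-p_+(x)\big)^2\le q(x)+q(x')-2q(y)\le2\delta+\tfrac12\big(tf(x,x')+t'f(x',x)\big)\le4\delta .$$

Hence $p(x')\le(\sqrt2+4)\sqrt\delta$, and $x'$ is the required point. Q.E.D.

For the data (2.1) these calls have resolution $\sqrt\delta$. By Theorem 3.1, no method with $N=0$ and the same resolution improves this error by more than a constant factor.

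We return to assumptions (i) and (ii). The following averaging argument is standard; compare the accuracy certificates of [12].

**Lemma 4.1.** With $O(\log(1/r))$ calls of resolution at least $r$, one finds $\bar x\in C$ such that

$$\langle Ty,\bar x-y\rangle\le16r^2\quad\forall y\in C.\tag{4.1}$$

If $T=\nabla\varphi$, then also $\varphi(\bar x)-\min_C\varphi\le16r^2$. If $T$ is affine, then $\operatorname{err}(\bar x)\le16r^2$.

**Proof.** Use $t=1$, $q=\lambda p$ with $0\le\lambda\le8$, and $\delta=8r^2$. If the answer for $\lambda=0$ is feasible, take it as $\bar x$. The answer for $\lambda=8$ is feasible, since the test point $a$ gives $8(1+p(x))\le4+\delta$.

In the remaining case bisection yields $\lambda<\lambda'\le\lambda+\delta$ with answers satisfying $p(x)>0\ge p(x')$. Choose $\theta\in[0,1]$ with $\theta p(x)+(1-\theta)p(x')=0$, and put $\bar x:=\theta x+(1-\theta)x'\in C$. For $y\in C$, (1.1) gives

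$$\theta\langle Tx,x-y\rangle+(1-\theta)\langle Tx',x'-y\rangle\le\delta+(\lambda'-\lambda)\theta p(x)\le2\delta .$$

The three assertions follow, respectively, from the monotonicity of $T$, the convexity of $\varphi$, and the convexity of $x\mapsto\langle Tx,x-y\rangle$ for affine monotone $T$. Q.E.D.

For $x\in C$ let $\operatorname{res}_F(x)$ be the distance from $-Fx$ to the normal cone of $C$ at $x$. Then $\operatorname{err}(x)\le4\operatorname{res}_T(x)$. We use three known results. In each of them the method starts at $x_0\in C$, projects onto $C$, evaluates $F$ at $O(n)$ points, and returns a point $x\in C$.

1) If $F$ is monotone and $L$-Lipschitz, and $x^*$ solves its variational inequality on $C$, one can achieve $\operatorname{res}_F(x)=O(L\|x_0-x^*\|/n)$ [3].

2) If $F=\nabla\varphi$ is 1-Lipschitz and $\varphi$ is convex with minimizer $x^*$ on $C$, one can achieve $\varphi(x)-\varphi(x^*)=O(\|x_0-x^*\|^2/n^2)$ [1].

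3) In the same situation one can achieve $\operatorname{res}_F(x)=O\big(\sqrt{\varphi(x_0)-\varphi(x^*)}\,/n\big)$ [9].

**Theorem 4.1.** Let (i) and (ii) hold. There is a method of type $(r,K,N)$ with $K=O(\log(1/r))$ whose error is $O(\min\{r/\sqrt n,1/n\})$. For gradient operators there is such a method with error $O(\min\{r/n,1/n^2\})$.

**Proof.** Compute $\bar x$ as in Lemma 4.1. Applying (4.1) at the point $\bar x+r(y-\bar x)$ and using the Lipschitz continuity of $T$, we get $\operatorname{err}(\bar x)\le32r$. This settles the case where $N$ is bounded by an absolute constant. For larger $N$ we may apply 1)–3) with a fixed fraction of the available evaluations.

Result 1), applied to $T$, gives the error $O(1/n)$. Alternatively let $Fx:=Tx+(x-\bar x)/n$, and let $x_F$ solve the variational inequality for $F$ on $C$. By (4.1),

$$\|x_F-\bar x\|^2/n\le\langle Tx_F,\bar x-x_F\rangle\le16r^2 .$$

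Starting from $\bar x$, result 1) yields a point $x$ with $\sigma:=\operatorname{res}_F(x)=O(r/\sqrt n)$. Strong monotonicity gives $\|x-x_F\|\le n\sigma$. Hence

$$\operatorname{res}_T(x)\le\sigma+\|x-\bar x\|/n\le2\sigma+4r/\sqrt n .$$

The method uses whichever of the two alternatives has the smaller bound.

If $T=\nabla\varphi$, then Lemma 4.1 or result 2) provides a feasible point with objective error $O(\min\{r^2,1/n^2\})$. Result 3), started at this point, gives the second assertion. Q.E.D.

**Remark.** The smoothness of the penalties cannot be dropped from the lower bounds. With $t=1$ and the exact penalty $q=8p_+$, a single call gives $\langle Tx,x-y\rangle\le\delta-8p_+(x)$ for all $y\in C$. If $p(x)>0$, the test point $y=(x+p(x)a)/(1+p(x))$ shows that $p(x)\le\delta/4$. So the error is at most $\delta$.

The lower bounds also depend on the notion (1.1), in which $q$ is not linearized. They make no assertion about solvers which guarantee a small residual of $tT+\nabla q$, nor about a fixed dimension with an unbounded number of calls.

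## References.

[1] A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2 (2009), 183-202.

[2] D. P. Bertsekas, Necessary and sufficient conditions for a penalty method to be exact. *Math. Programming* 9 (1975), 87-99.

[3] Y. Cai, A. Oikonomou and W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion. *Proc. ICML* (2024); arXiv:2206.05248.

[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points II: first-order methods. *Math. Programming* 185 (2021), 315-355.

[5] K. Deimling, *Nonlinear Functional Analysis*. Springer, Berlin, 1985.

[6] O. Devolder, F. Glineur and Yu. Nesterov, First-order methods of smooth convex optimization with inexact oracle. *Math. Programming* 146 (2014), 37-75.

[7] C. Guzmán and A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31 (2015), 1-14.

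[8] G. Lan and R. D. C. Monteiro, Iteration-complexity of first-order penalty methods for convex programming. *Math. Programming* 138 (2013), 115-139.

[9] J. Lee, C. Park and E. K. Ryu, A geometric structure of acceleration and its role in making gradients small fast. *Proc. NeurIPS* (2021).

[10] L. D. Muu and W. Oettli, A Lagrangian penalty function method for monotone variational inequalities. Universität Mannheim, Nr. 100 (1989).

[11] I. Necoara, A. Patrascu and F. Glineur, Complexity of first order inexact Lagrangian and penalty methods for conic convex programming. arXiv:1506.05320.

[12] A. Nemirovski, S. Onn and U. G. Rothblum, Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35 (2010), 52-78.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[14] Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Programming* 185 (2021), 1-35.

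[15] J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations. *Proc. ICML* (2022).

[16] Y. Wu, Q. Luo and Y. Ouyang, Parameter-free first-order method for constrained variational inequalities. arXiv:2611.00229.

[17] Y. Xu, First-order methods for problems with O(1) functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282.

[18] Y. Yao, L. O. Jolaoso, Y. Shehu and J.-C. Yao, Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds. arXiv:2609.32981.
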